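# On reducing CLIQUE to the densest k-subgraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

If an $N$-vertex graph contains a $K$-clique, an algorithm of Feige and Seltser finds a $K$-vertex subgraph of density $1-\epsilon$ in time $N^{O(\log N/\epsilon)}$. This task is therefore not expected to be NP-hard. We show that parameterized CLIQUE nevertheless reduces to it. Unless $k$-CLIQUE has a randomized fixed-parameter algorithm, there is no constant $C$ for which a polynomial time algorithm distinguishes graphs with a $K$-clique from graphs whose $K$-vertex subgraphs all have density at most $(\log N)^{-C}$. For some constant $\gamma>0$, even time $N^{(\log N)^{\gamma}}$ does not suffice, unless cliques of size $\log n$ can be detected in randomized time $n^{O((\log n)^{1-\gamma})}$.

The main tool is a randomized reduction from arbitrary systems of constraints, of size exponential in the number of variables up to logarithmic and arity factors. It expresses the value of the system both as the size of a clique and, up to a small error, as the largest average degree of a subgraph of bounded size.

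## 1 Introduction

In the *Densest k-subgraph* problem (*DkS*) one is given a graph and has to choose a prescribed number of vertices that induce as many edges as possible. We write $N$ for the number of vertices in the graph and $K$ for the prescribed number, keeping $n$ and $k$ for instances of CLIQUE. The *density* of a $K$-vertex graph is its number of edges divided by $\binom K2$. Logarithms are to base 2.

We are concerned with the following promise problem, which we call $\mathrm{GAP}(\rho)$. Given a graph and $K$, decide whether the graph has a $K$-clique, or all its $K$-vertex subgraphs have density at most $1/\rho(N)$.

Feige and Seltser [17] asked whether the reduction from CLIQUE can show that *DkS* is hard to approximate. They found an obstacle: in a graph with a $K$-clique, density $1-\epsilon$ can be reached in time $N^{O((1+\log\frac NK)/\epsilon)}$. Hence for constant or growing $\rho>1$, the problem $\mathrm{GAP}(\rho)$ is not NP-hard unless NP has quasi-polynomial algorithms. Barman [2] later gave a quasi-polynomial additive approximation that needs no promise. The best ratio known in polynomial time for general *DkS* is $O(N^{1/4+\epsilon})$, due to Bhaskara et al. [6].

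There are two kinds of evidence that $\mathrm{GAP}(\rho)$ is not in polynomial time.

- *Average-case assumptions.* Alon et al. [1] rule out every constant $\rho$ if planted cliques are hard to detect. Manurangsi, Rubinstein and Schramm [25] obtain more from a stronger form of this assumption.

- *Exponential lower bounds for 3SAT.* Braverman, Ko, Rubinstein and Weinstein [7] reduce formulas of size $L$ to instances of size $2^{\tilde O(\sqrt L)}$, for some constant $\rho>1$. Manurangsi [24] reaches much larger $\rho$ with instances of size $2^{\tilde\Omega(L^{3/4})}$; see also [8]. These results were first based on the Exponential Time Hypothesis or its gap version, whose refutation was announced in 2026 (see [26]). The revised version of [24] rules out $\rho=2^{(\log N)^{1-\epsilon}}$, assuming that 3SAT needs time $2^{L^{1-o(1)}}$.

The standard worst-case assumption about small cliques is $\mathrm{FPT}\ne \mathrm{W}[1]$. It says that $k$-CLIQUE cannot be solved in time $f(k)n^{O(1)}$, and it is not known to imply either kind of assumption above. It does imply that bicliques are hard to find [22] and that the clique number is hard to approximate [23, 21, 9]. But a graph can have density close to 1 without a large clique or biclique, so these statements give no constant gap in density. To our knowledge, $\mathrm{GAP}(\rho)$ was not known to be W[1]-hard for any constant $\rho>1$.

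We show that it is W[1]-hard, under randomized reductions, for $\rho=(\log N)^C$ and every constant $C$. That is, a polynomial time algorithm for this problem gives a randomized algorithm for $k$-CLIQUE with running time $f(k)n^{O(1)}$ (Corollary 3.1). In this sense a reduction from CLIQUE does show that *DkS* is hard to approximate. The same reduction shows that quasi-polynomial time is necessary, unless exhaustive search for cliques of size $\log n$ can be improved by a power of $\log n$ in the exponent (Corollary 3.2). The latter problem, LOG CLIQUE, was studied in [27, 16].

The reduction has two parts. Section 2 turns any system of constraints with few variables into an instance of *DkS*, preserving its value. Section 3 turns CLIQUE into such a system with a gap.

Our results have limitations. The reductions are randomized. The number $K$ is not bounded by a function of $k$, so we do not exclude approximation in time $f(K)N^{O(1)}$. We give no converse reduction. Finally, we do not settle the question raised in [17] of whether general *DkS* is NP-hard to approximate within $N^{\epsilon}$.

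## 2 *DkS* and systems of constraints with few variables

A *system* $\Phi$ has $m$ variables that range over $\{0,1\}^\sigma$, and a nonempty list $Q$ of constraints. Each constraint is given by its truth table and involves at most $T$ variables. We may assume that $T\le m$ and, by adding variables that a constraint ignores, that each involves exactly $T$. Let $\mathrm{val}(\Phi)$ be the largest fraction of the constraints that one assignment satisfies. Fix a rational $0<\eta<1$.

The graph of Feige, Goldwasser, Lovász, Safra and Szegedy [15] has a vertex for every way of satisfying every constraint. It is of little use for *DkS*, because a dense subgraph can use few constraints and many conflicting values for their variables. We combine it with an orthogonality graph over a finite field, in such a way that conflicting values bring no gain.

### 2.1 The construction

Let $d$ be the least positive multiple of 100 such that

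$$2^{d/20}\ge 2^{\sigma}(2d+1)^m. \tag{1}$$

Then $d=O(\sigma+m\log 2m)$. Since $2^{d/20}\ge 201^m$, we also have $m\le d/100$ and $m\le 2^{d/200}$. Put

$$t=\lceil 200d/\eta\rceil,\qquad D=d/2+m,$$

and let $p$ be a prime between $(4^Tt^{51})^{25}$ and twice this number.

On the $2D$-dimensional space $V=\mathbb F_p^d\times\mathbb F_p^m\times\mathbb F_p^m$ consider the nondegenerate symmetric form

$$\langle (v,a,b),(v',a',b')\rangle=2\,v\cdot v'+a\cdot b'+a'\cdot b .$$

A subspace is *isotropic* if the form vanishes identically on it.

There is an isotropic subspace of dimension $D$. To see this, choose $\alpha,\beta\in\mathbb F_p$ with $\alpha^2+\beta^2=-1$. Take the vectors $(1,0,\alpha,\beta)$ and $(0,1,\beta,-\alpha)$ in each block of four coordinates of $\mathbb F_p^d$, together with all vectors $(0,a,0)$. By Witt's theorem all maximal isotropic subspaces have the same dimension. Hence every isotropic subspace lies in one of dimension $D$.

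For a variable $i$ and $v\in\{-1,0,1\}^d$, define the *candidate*

$$u(i,v)=(v,\ e_i,\ -\|v\|^2e_i)\in V,$$

where $e_i$ is the $i$th unit vector. We call $i$ its *type*. Then

$$\langle u(i,v),u(j,w)\rangle=\begin{cases}2\,v\cdot w & \text{if } i\ne j,\\ -\|v-w\|^2 & \text{if } i=j.\end{cases} \tag{2}$$

So every candidate is orthogonal to itself. Since $p>4d$, *two different candidates of the same type are never orthogonal*. (Reading small distances modulo a prime is a device familiar from Frankl and Wilson [18].)

Declare each candidate to be a *token* with probability $2^{-0.9d}$, and give each token a uniformly random *label* in $\{0,1\}^\sigma$. All these choices are independent.

The graph $H$ is defined as follows.

1. A vertex is a tuple $(q,u_1,\dots,u_T,z)$. Here $q\in Q$, the $u_j$ are tokens whose types are the variables of $q$ in order, and $z\in V$. We require that the labels of the $u_j$ satisfy $q$, and that $u_1,\dots,u_T,z$ span an isotropic subspace.

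2. Two different vertices are adjacent if their subspaces are orthogonal to each other.

Set $K=|Q|p^D$. Add $K$ isolated vertices, so that $H$ has at least $K$ vertices.

### 2.2 A large clique

**Claim 2.1** *With probability at least $0.999$, the graph $H$ has a clique on $\mathrm{val}(\Phi)K$ vertices.*

**Proof:** Fix an optimal assignment. For $i=1,\dots,m$ we look for a token $u(i,v_i)$ whose label is the value of variable $i$, and such that $v_i\cdot v_j=0$ for all $j<i$.

We use the pigeonhole argument of Siegel's lemma. Classify the vectors in $\{0,1\}^d$ by their integer inner products with $v_1,\dots,v_{i-1}$. Some class has at least $2^d/(2d+1)^m$ members. Subtracting one member from all members gives that many vectors in $\{-1,0,1\}^d$ orthogonal to $v_1,\dots,v_{i-1}$.

Each of these vectors gives a suitable token with probability $2^{-0.9d-\sigma}$, independently of the others and of the earlier steps. By (1), step $i$ fails with probability at most $\exp(-2^{d/20})$. The total failure probability is at most $m\exp(-201^m)<0.001$.

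By (2), the $m$ tokens span an isotropic subspace. Extend it to an isotropic subspace $W$ of dimension $D$. For every satisfied constraint $q$ and every $z\in W$, take the vertex formed by $q$, the chosen tokens of its variables, and $z$. These $\mathrm{val}(\Phi)|Q|p^D$ vertices are pairwise adjacent. ■

### 2.3 Upper bound on the average degree

We need one property of the tokens: they form a subspace-evasive set, in the sense of Pudlák and Rödl [28].

**Claim 2.2** *With probability at least $0.999$, every $50d$ distinct tokens span a subspace of dimension greater than $0.55d$.*

**Proof:** A vector in a $j$-dimensional subspace of $\mathbb F_p^d$ is determined by a suitable set of $j$ coordinates. So a subspace of $V$ of dimension at most $0.55d$ contains at most $m3^{0.55d}\le 2^{0.88d}$ candidates. The probability that it contains $50d$ tokens is at most $(2^{0.88d}2^{-0.9d})^{50d}=2^{-d^2}$.

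It suffices to consider subspaces spanned by candidates. There are at most $(m3^d)^{0.55d}\le 2^{0.88d^2}$ of these, and a union bound completes the proof. ■

We also use the following standard consequence of Lindsey's lemma.

**Lemma 2.1** *For every function $f:V\to\mathbb R$,*

$$\sum_{\langle x,y\rangle=0}f(x)f(y)\le \frac1p\Big(\sum_x f(x)\Big)^2+p^D\sum_x f(x)^2 .$$

**Proof:** Let $\omega$ be a primitive complex $p$th root of unity. The indicator of $\langle x,y\rangle=0$ is $\frac1p\sum_{c\in\mathbb F_p}\omega^{c\langle x,y\rangle}$. The term $c=0$ gives the first summand. For $c\neq0$ the matrix $(\omega^{c\langle x,y\rangle})_{x,y}$ has orthogonal rows of length $p^D$, so its norm is $p^D$. ■

**Proposition 2.1** *If the conclusion of Claim 2.2 holds, then every subgraph of $H$ on at most $K$ vertices has average degree at most $(\mathrm{val}(\Phi)+\eta)K$.*

**Proof:** Among the nonempty sets of at most $K$ vertices, let $S$ induce the largest average degree $\Delta$. We may assume that $\Delta>\eta K$. Every vertex of $S$ has at least $\Delta/2$ neighbours in $S$, since otherwise removing it would raise the average degree. Therefore $|S|>\eta K/2$, and every vertex of $S$ is adjacent to at least an $\eta/2$ fraction of $S$.

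Let $\mathcal L$ be the set of tokens that occur in vertices of $S$.

*Step 1: $|\mathcal L|<t$.* Suppose otherwise, and fix $t$ tokens of $\mathcal L$. Each of them is orthogonal to the component $z$ of at least an $\eta/2$ fraction of the vertices of $S$. By averaging, for at least an $\eta/4$ fraction of the vertices of $S$, the component $z$ is orthogonal to at least $\eta t/4\ge 50d$ of the fixed tokens. The number of such vertices exceeds $\eta^2K/8$.

By Claim 2.2, each such $z$ lies in one of at most $t^{50d}$ subspaces, each of dimension at most $2D-0.55d\le D-0.04d$. There are at most $m3^d\le4^d$ tokens. So the number of such vertices in the whole of $H$ is at most

$$|Q|\,4^{dT}\,t^{50d}\,p^{D-0.04d}=K\Big(\frac{4^Tt^{50}}{p^{1/25}}\Big)^d\le Kt^{-d}<\eta^2K/8 ,$$

a contradiction.

*Step 2: a point of $V$ determines an assignment.* A *flag* is a vertex $(q,u_1,\dots,u_T,z)$ of $S$ together with a vector $\lambda\in\mathbb F_p^T$. Its *point* is

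$$x=z+\lambda_1u_1+\dots+\lambda_Tu_T .$$

This point is orthogonal to every $u_j$. Call the flag *clean* if, for each $j$, no other token in $\mathcal L$ of the same type as $u_j$ is orthogonal to $x$.

Fix the vertex, and let $u'\ne u_j$ have the same type as $u_j$. Then $\langle x,u'\rangle$ is an affine function of $\lambda$. The coefficient of $\lambda_j$ in it is $\langle u_j,u'\rangle$, which is nonzero by (2). So the function vanishes for a $1/p$ fraction of the vectors $\lambda$. By Step 1, every vertex of $S$ has at least $(1-t/p)p^T$ clean flags.

For $x\in V$ define an assignment $A_x$. If exactly one token of type $i$ in $\mathcal L$ is orthogonal to $x$, then variable $i$ gets the label of this token. Otherwise it gets the all-zero string.

Suppose that a clean flag has constraint $q$ and point $x$. Then its tokens are determined by $q$ and $x$, and $A_x$ satisfies $q$. Once $\lambda$ is given, $z$ is determined as well. So the number $f(x)$ of clean flags with point $x$ satisfies

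$$f(x)\le \mathrm{val}(\Phi)|Q|\,p^T,\qquad \sum_xf(x)\le |S|\,p^T. \tag{3}$$

*Step 3: counting edges.* There are $\Delta|S|$ ordered pairs of adjacent vertices in $S$, and flags of adjacent vertices have orthogonal points. By Lemma 2.1 and (3),

$$\Delta|S|\,(1-t/p)^2p^{2T}\le\sum_{\langle x,y\rangle=0}f(x)f(y)\le \frac{|S|^2p^{2T}}{p}+\mathrm{val}(\Phi)|Q|\,p^{D}\,|S|\,p^{2T}.$$

Since $|S|\le K=|Q|p^D$ and $p\ge t^3$, we get

$$\Delta\le\frac{\mathrm{val}(\Phi)+1/p}{(1-t/p)^2}\,K\le\Big(\mathrm{val}(\Phi)+\frac{5t}p\Big)K\le(\mathrm{val}(\Phi)+\eta)K .$$

■

The graph $H$ has at most $|Q|4^{dT}p^{2D}+K$ vertices, and $\log p=O(T+\log(d/\eta))$. It can be constructed by enumeration. We have proved the following theorem.

**Theorem 2.1** *There is a randomized algorithm that, given a system $\Phi$ and $0<\eta<1$, outputs a graph $H$ and a number $K$. Its running time is polynomial in*

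$$|Q|\cdot2^{\,d\,(T+\log(d/\eta))},\qquad\text{where } d=O(\sigma+m\log 2m).$$

*With probability at least $0.99$, the graph $H$ has a clique on $\mathrm{val}(\Phi)K$ vertices, and every subgraph of $H$ on at most $K$ vertices has average degree at most $(\mathrm{val}(\Phi)+\eta)K$.*

The theorem produces a clique even when $\Phi$ is not satisfiable. This allows us to amplify small gaps.

**Corollary 2.1** *Suppose that $\mathrm{GAP}(\rho)$ has a randomized polynomial time algorithm for some constant $\rho$. Fix an arity and $\epsilon>0$. Then the value of a system of that arity, of size $n$ and with at most $\log n/(\log\log n)^3$ variables, can be estimated within an additive error $\epsilon$ in randomized polynomial time.*

**Proof:** It suffices to distinguish value at least $c$ from value at most $c-\epsilon$, where $c\ge\epsilon$. Replace the list of constraints by the list of conjunctions of all $r$-tuples of constraints, for a constant $r$. This raises the value to the power $r$.

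The original variables have $O(\log n)$ bits. Cut each into $\lceil\log\log n\rceil$ pieces. Now $T=O(\log\log n)$ and $d=O(\log n/\log\log n)$. So Theorem 2.1, with $\eta=(\epsilon(1-\epsilon))^r$, takes polynomial time.

Put $K'=\lceil c^rK\rceil$. In the first case $H$ has a $K'$-clique. In the second, every $K'$-vertex subgraph has density at most

$$\frac{((c-\epsilon)^r+\eta)K}{K'-1}\le4(1-\epsilon)^r,$$

which is below $1/\rho$ for large $r$. ■

## 3 The reduction from CLIQUE

Let $G$ have $n$ vertices, and put $\ell=\lceil\log n\rceil$. For Theorem 2.1 to give a graph of polynomial size, the whole assignment should have fewer than $\ell^2$ bits, and a constraint should read $O(\ell)$ of them. A constraint thus has room for the names of only a constant number of vertices of $G$, independently of $k$. Yet one missing edge among $k$ proposed vertices has to violate almost all the constraints.

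We pass a curve through all the proposed edges and evaluate a low-degree extension of the adjacency matrix at a random point of the curve. This is a standard step in interactive proofs, going back to Beaver and Feigenbaum [3]. The curve has too many points to be written down. We therefore choose it so that each point is a sum of a few stored ones. In the simplest case the curve is given by additive polynomials, which Ben-Sasson and Sudan [5] used for a different purpose.

### 3.1 Two known tools

The first tool is an assignment tester, or PCP of proximity [11, 4], of nearly linear size. It is due to Dinur [10, Section 9], building on [5].

**Lemma 3.1** *There are a constant $\epsilon_0>0$ and a polynomial time algorithm with the following properties. The algorithm takes a Boolean circuit of size $L$ with input $y$. It introduces a string $\pi$ of at most $L(\log L)^{O(1)}$ bits, and outputs at most $L(\log L)^{O(1)}$ checks, each on $O(1)$ bits of $(y,\pi)$.*

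1. *If the circuit accepts $y$, then some $\pi$ passes all the checks.*
2. *If $y$ has relative Hamming distance at least $\delta$ from every accepted input, then every $\pi$ fails at least an $\epsilon_0\delta$ fraction of the checks.*

The second tool is fast multipoint evaluation [19, Chapter 10]. Over any field, a polynomial of degree less than $L$ can be evaluated at $L$ fixed points by an arithmetic circuit of size $L(\log L)^{O(1)}$.

### 3.2 Encoding a clique

Throughout, $n$ is sufficiently large. Put

$$a=\lceil(\log\ell)/100\rceil,\qquad h=2^a,\qquad \mu=\lceil\ell/a\rceil ,$$

so that $\ell^{0.01}\le h<2\ell^{0.01}$. Let $k\ge 2$, and let $b$ be an integer with

$$1\le b\le a/10,\qquad \binom k2\le\binom ab. \tag{4}$$

For W[1]-hardness the case $b=1$ suffices.

Let $F$ be the field with $2^s$ elements, where $\ell h^3\le2^s<2\ell h^3$. Then $s\le103a$. Fix an $\mathbb F_2$-subspace $F_0$ of $F$ with $h$ elements, and give the vertices of $G$ distinct names in $F_0^\mu$.

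Let $P$ be the polynomial over $F$ in $2\mu$ variables, of degree less than $h$ in each, with the following values on $F_0^\mu\times F_0^\mu$. It is 0 on pairs of names of adjacent vertices, and 1 on all other pairs. Its total degree is at most $2\mu h\le\ell h$. It can be evaluated at any point in time $n^{O(1)}$.

**The curve.** Consider the functions $t\mapsto t^j$ on $F$, where $j<h$ has exactly $b$ ones in its binary expansion. They span a space of dimension $\binom ab$. By (4) and Gaussian elimination, we can find points $\alpha_{ij}\in F$ and functions $L_{ij}$ in this space, for $1\le i<j\le k$, such that $L_{ij}$ is 1 at $\alpha_{ij}$ and 0 at the other chosen points. For $x=(x_1,\dots,x_k)\in(F_0^\mu)^k$ define

$$\Gamma_x(t)=\sum_{i<j}L_{ij}(t)\,(x_i,x_j)\in F^{2\mu}.$$

The polynomial $P(\Gamma_x(t))$ has degree less than $\ell h^2$. It vanishes at all the $\alpha_{ij}$ if and only if $x_1,\dots,x_k$ are the names of a $k$-clique.

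**Claim 3.1** *There is a set $B\subseteq F$ with $|B|\le h^2$ and, for each $t\in F$, a set $B_t\subseteq B$ with $|B_t|\le2^{10b}$, such that for every $x$,*

$$\Gamma_x(t)=\sum_{\tau\in B_t}\Gamma_x(\tau).$$

**Proof:** Let $r=206b$. Since $r\lfloor a/b\rfloor\ge103a\ge s$, we can write $F=F_1\oplus\dots\oplus F_r$, where each $F_j$ is an $\mathbb F_2$-subspace of dimension at most $a/b$. There are at most $(206e)^b\le2^{10b}\le h$ sets $I\subseteq\{1,\dots,r\}$ with $|I|\le b$. Let $B$ be the union of the spaces $\bigoplus_{j\in I}F_j$ over these sets. Each such space has at most $h$ elements, so $|B|\le h^2$.

Write $t=\tau_1+\dots+\tau_r$ with $\tau_j\in F_j$, and let $\tau_I=\sum_{j\in I}\tau_j$. The maps $t\mapsto t^{2^i}$ are additive, and each monomial of $\Gamma_x$ is a product of $b$ of them. So on $\xi\in\{0,1\}^r$ the function $\Gamma_x(\sum_j\xi_j\tau_j)$ is a multilinear polynomial of degree at most $b$. In characteristic 2, its coefficient of $\prod_{j\in J}\xi_j$ is $\sum_{I\subseteq J}\Gamma_x(\tau_I)$. Setting every $\xi_j=1$ gives

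$$\Gamma_x(t)=\sum_{|J|\le b}\ \sum_{I\subseteq J}\Gamma_x(\tau_I).$$

Let $B_t$ consist of the points $\tau_I$ that occur an odd number of times in this sum. ■

**Valid strings.** Let $E:F^{2\mu}\to F^{6\mu}$ be a Reed–Solomon encoding. Its minimum distance exceeds $4\mu$. Call a bit string $y$ *valid* if it consists of the following parts:

1. some $x\in(F_0^\mu)^k$;
2. the coefficients of some polynomial $R$ of degree less than $\ell h^2$ that vanishes at all the $\alpha_{ij}$;
3. the table of the values $R(t)$, for $t\in F$;
4. a block $E(\Gamma_x(\tau))$ for each $\tau\in B$.

Validity does not depend on the edges of $G$, and it does not relate $R$ to $x$. This is why a small circuit can check it.

Indeed, each block has $6\mu s=O(\ell)$ bits. Since $\binom k2\le h$, all the vectors $\Gamma_x(\tau)$ with $\tau\in B$ can be computed with $O(\ell h^3)$ field operations. The table and the blocks are then obtained by fast multipoint evaluation. So the length of $y$, and the size of a circuit that accepts exactly the valid strings, are at most $\ell h^3(\log\ell)^{O(1)}\le\ell h^4$.

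Apply Lemma 3.1 to this circuit. The resulting string $(y,\pi)$ has at most $\ell h^5$ bits, and there are at most $\ell h^5$ checks.

### 3.3 The system of constraints

Consider the following procedure **Test**$(y,\pi)$.

1. Choose $h^6$ checks independently at random. Reject if any of them fails.

2. Choose $t\in F$ at random. For each $\tau\in B_t$, read the block of $\tau$ and find a vector $g_\tau\in F^{2\mu}$ whose encoding is nearest to it.

3. Accept if and only if $P(\sum_{\tau\in B_t}g_\tau)$ equals the entry of the table at $t$.

**Proposition 3.1** *If $G$ has a $k$-clique, then some $(y,\pi)$ is accepted with probability 1. Otherwise every $(y,\pi)$ is accepted with probability at most $2/h$.*

**Proof:** If $x$ names a clique, take $R(t)=P(\Gamma_x(t))$, the valid string $y$ defined by $x$ and $R$, and the string $\pi$ given by Lemma 3.1. By Claim 3.1 the test always accepts.

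Now suppose that $G$ has no $k$-clique. Assume first that $y$ differs from every valid string in more than $\mu$ bits. Its relative distance from them is then at least $\mu/(\ell h^4)\ge h^{-5}$. So step 1 passes with probability at most $e^{-\epsilon_0h}\le2/h$.

Otherwise $y$ is within $\mu$ bits of the valid string of some $x$ and $R$. Then every block is decoded to $g_\tau=\Gamma_x(\tau)$, so step 3 compares $P(\Gamma_x(t))$ with the table entry at $t$. That entry differs from $R(t)$ with probability at most $\mu/|F|\le1/h$.

Since $x$ does not name a clique, the polynomials $P(\Gamma_x(t))$ and $R(t)$ differ at some $\alpha_{ij}$. Both have degree less than $\ell h^2$, so they agree at a random $t$ with probability at most $\ell h^2/|F|\le1/h$. Altogether the test accepts with probability at most $2/h$. ■

Fix a positive integer $C$, and let $c=200C+1$. From now on the constants in the $O$ notation may depend on $C$.

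Cut $(y,\pi)$ into consecutive words of $\sigma=\lceil\ell/h^6\rceil$ bits. These words are the variables of a system $\Phi$. There is one constraint for each outcome of the random choices in $c$ independent runs of **Test**, and it requires that all $c$ runs accept. If $G$ has a $k$-clique then $\mathrm{val}(\Phi)=1$. Otherwise $\mathrm{val}(\Phi)\le\eta$, where $\eta=(2/h)^c$.

The parameters of $\Phi$ are as follows.

- There are $m\le h^{11}+1=O(\ell^{0.11})$ variables, while $\sigma=\Omega(\ell^{0.94})$. Hence $d=O(\sigma)=O(\ell/h^6)$.

- Step 1 reads $O(h^6)$ words. Each block lies in $O(h^6)$ consecutive words, and a table entry lies in at most two. Hence $T=O(2^{10b}h^6)$.

- We have $\log|Q|=O(h^6\log\ell)$ and $\log(d/\eta)=O(\log\ell)$.

It follows that

$$\log|Q|+d\,(T+\log(d/\eta))=O(2^{10b}\ell).$$

So writing down the truth tables and applying Theorem 2.1 takes time $n^{O(2^{10b})}$. In particular, the number $N$ of vertices of $H$ satisfies $\log N\le\ell^2$.

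Suppose that the conclusion of Theorem 2.1 holds. If $G$ has a $k$-clique, then $H$ has a $K$-clique. If not, every $K$-vertex subgraph of $H$ has density at most

$$\frac{2\eta K}{K-1}\le4(2/h)^c\le\ell^{-2C}\le(\log N)^{-C}.$$

This proves our main theorem.

**Theorem 3.1** *For every constant $C$ there is a randomized algorithm with the following properties. Its input is a graph $G$ on sufficiently many vertices $n$, together with integers $k\ge2$ and $b$ that satisfy (4). In time $n^{O(2^{10b})}$ it outputs an $N$-vertex graph $H$ and a number $K$. With probability at least $0.99$:*

1. *if $G$ has a $k$-clique, then $H$ has a $K$-clique;*
2. *if $G$ has no $k$-clique, then every $K$-vertex subgraph of $H$ has density at most $(\log N)^{-C}$.*

The two ends of the range of $b$ give two corollaries.

**Corollary 3.1** *If for some constant $C$ the problem $\mathrm{GAP}((\log N)^C)$ has a randomized polynomial time algorithm, then $k$-CLIQUE has a randomized algorithm with running time $f(k)n^{O(1)}$, for a computable function $f$.*

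**Proof:** Take $b=1$. If $n$ is not sufficiently large or (4) fails, then $n$ is bounded by a computable function of $k$, and we use exhaustive search. Otherwise Theorem 3.1 applies, and its running time is a polynomial in $n$ that does not depend on $k$. ■

Since $k$-CLIQUE is W[1]-complete [12], the same conclusion then holds for every problem in W[1].

**Corollary 3.2** *There is an absolute constant $\gamma>0$ with the following property. If for some constant $C$ the problem $\mathrm{GAP}((\log N)^C)$ can be solved in randomized time $N^{O((\log N)^\gamma)}$, then one can decide whether an $n$-vertex graph has a clique of a given size $j\le\log n$ in randomized time $n^{O((\log n)^{1-\gamma})}$.*

**Proof:** Let $\theta=2^{-80}$ and $\gamma=\theta/10$. With $\ell$ and $a$ as above, put

$$b=\lfloor\theta a\rfloor,\qquad k=2^{40b}=\Theta(\ell^{0.4\theta}),\qquad g=\lceil\ell/k\rceil .$$

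Then $\binom ab\ge(a/b)^b\ge k^2$, so (4) holds for large $n$. It remains true if $a$ is increased.

Add $gk-j$ new vertices, adjacent to all other vertices and to each other. Form a graph $G'$ whose vertices are the $g$-cliques of the enlarged graph. Two of them are adjacent if they are disjoint and their union is a clique. Pad $G'$ with isolated vertices so that it has at least $n$ vertices. Then $G'$ has $n^{O(g)}$ vertices, and it has a $k$-clique exactly when the original graph has a $j$-clique.

Apply Theorem 3.1 to $G'$. The logarithm of its running time, and hence also $\log N$, is

$$O(2^{10b}g\ell)=O(\ell^2/k^{3/4})=O(\ell^{2-0.3\theta}).$$

The assumed algorithm then runs in time $2^{O((\log N)^{1+\gamma})}\le2^{O(\ell^{2-0.3\theta+2\gamma})}=2^{O(\ell^{2-\gamma})}$. ■

Thus, unless W[1] has randomized fixed-parameter algorithms, neither the algorithm of [17] nor that of [2] can be made polynomial. This remains so if the graph is promised to contain a $K$-clique and we ask only for density $(\log N)^{-C}$. We made no attempt to optimize $\gamma$. We do not know whether the hardness of LOG CLIQUE implies the full lower bound $N^{\Omega(\log N)}$ for constant $\rho$, which would match [17].
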